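# Interacting Particle Systems for Stabilizable Linear Quadratic RL: Sharp Error Bounds and Ensemble Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ensemble Kalman filter (EnKF) learns the Riccati solution of a linear quadratic control problem as the inverse covariance of $N$ interacting simulations. Its mean square error has been stated to be $O(1/N)$, uniformly in the horizon, for controllable systems with a positive definite state cost. It is proved here that, after a small damping of one interaction term, stabilizability alone suffices. No condition is placed on the state cost or on the directions of the process noise. In dimension $d$, the $L^p$ operator-norm error is $O(\sqrt{(d+p)/N})$. For controllable systems, the mean square bound holds exactly when $N\ge d+5$. The critical ensemble size of the undamped algorithm is also identified. It can be infinite, so the earlier statement requires correction.

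## 1. Introduction

Consider the controlled linear stochastic differential equation in $\mathbb R^d$
$$dX_t=(AX_t+BU_t)\,dt+\sigma\,dW_t,\tag{1}$$
with a quadratic cost. The optimal feedback is determined by the solution $P_t$ of a differential Riccati equation (DRE). In simulator-based reinforcement learning (RL), $P_t$ must be learned by running copies of (1).

The dual EnKF couples $N$ copies so that their empirical covariance $S^{(N)}_t$ tracks $S_t:=P_t^{-1}$, and it returns $P^{(N)}_t:=(S_t^{(N)})^{-1}$. It was introduced for $\sigma=0$ by Joshi et al. (2022). The stochastic case is analyzed by Joshi, Chang, Taghvaei, Mehta and Meyn (2024), denoted [J24]. Their main theorem assumes that $(A,B)$ is controllable and the state cost is positive definite. It asserts that for $N\ge d+1$, uniformly in time,
$$\mathbb E\|S_t^{(N)}-S_t\|_F^2=O(1/N),\qquad \mathbb E\|P_t^{(N)}-P_t\|_F^2=O(1/N).\tag{2}$$
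The controller relies on the second bound, which is the subject of this paper.

**Algorithm analyzed in this paper.** The particles solve, backward from time $T$,
$$dY^i_t=AY_t^i\,dt+B\,d\eta_t^i+\sigma\,dW_t^i+\mathcal A_t(Y^i_t)\,dt,\qquad 1\le i\le N.\tag{3}$$
The interaction $\mathcal A_t$ is that of [J24], except that the term compensating for the process noise is multiplied by $1-\delta$. The original algorithm is the case $\delta=0$.

**Contributions.**

1. A horizon-uniform bound on $P^{(N)}_t-P_t$ is proved under stabilizability alone. Detectability is not needed, and the ensemble itself may diverge exponentially.
2. The bound holds in every $L^p$ and has the optimal mean square order $d/N$ in operator norm.
3. For controllable systems, the ensemble size needed for a finite $p$-th moment is determined. The answer is exact for the damped algorithm. For the original algorithm it is exact up to one borderline value of $N$.
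4. The second bound in (2) is shown to fail for $N\le d+4$, and for every $N$ in some models admitted by [J24]. Damping removes the second failure.

## 2. Problem formulation

**Notation.** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\|\Xi\|_p:=(\mathbb E\|\Xi\|^p)^{1/p}$. Also $\Sigma:=\sigma\sigma^\top$ and $n:=N-1$.

Let
$$\mathcal J=\tfrac12\int_0^T\big(|CX_t|^2+U_t^\top RU_t\big)dt+\tfrac12X_T^\top GX_T .$$
The LQG objective is $\mathbb E\mathcal J$, and the LEQG objective is $\theta^{-1}\log\mathbb Ee^{\theta\mathcal J}$. The average cost problems correspond to $T\to\infty$. For LEQG, the value matrix and the terminal weight are multiplied by $|\theta|$ from now on, and are still called $P_t$ and $G$.

*Table 1: Coefficients, where $\Gamma:=B\,\mathrm{Cov}(\eta)B^\top+\Sigma$.*

| Cost | $Q$ | $D$ | $\mathrm{Cov}(\eta)$ | $\Gamma-D$ |
|---|---|---|---|---|
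| LQG | $C^\top C$ | $BR^{-1}B^\top$ | $R^{-1}$ | $\Sigma$ |
| LEQG, $\theta>0$ | $\theta C^\top C$ | $B(\theta R)^{-1}B^\top-\Sigma$ | $(\theta R)^{-1}$ | $2\Sigma$ |
| LEQG, $\theta<0$ | $-\theta C^\top C$ | $B(-\theta R)^{-1}B^\top+\Sigma$ | $(-\theta R)^{-1}$ | $0$ |

**Assumption 1.** $R,G\succ0$, $D\succeq0$, and $(A,D^{1/2})$ is stabilizable.

For LQG, the last two conditions say only that $(A,B)$ is stabilizable. Assumption 1 follows from the assumptions of [J24].

### 2.1 Riccati equation and optimal paths

Write $P_t=\Pi_{T-t}$, where
$$\dot\Pi_s=A^\top\Pi_s+\Pi_sA+Q-\Pi_sD\Pi_s,\qquad\Pi_0=G.$$
Under Assumption 1 there is an equilibrium $\bar P\succeq0$ such that $\bar A:=A-D\bar P$ has its spectrum in the closed left half-plane (Lancaster and Rodman, 1995, Sec. 9.1).

A *path* of horizon $h$ is a deterministic solution of $\dot x_r=Ax_r+D^{1/2}u_r$ on $[0,h]$. Its running cost is $J_r:=\int_0^r(x^\top Qx+|u|^2)$. Classically,
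$$x_0^\top\Pi_hx_0=\min_u\,\big(J_h+x_h^\top Gx_h\big),$$
so $\Pi_h\succ0$. The optimal path is linear in $x_0$. Its costate $\pi_r:=\Pi_{h-r}x_r$ and cost-to-go $V_r:=x_r^\top\pi_r=V_0-J_r$ satisfy
$$u_r=-D^{1/2}\pi_r,\qquad-\dot\pi_r=A^\top\pi_r+Qx_r.\tag{4}$$

**Lemma 1.** Under Assumption 1, there are a matrix $F$ and a number $L\ge1$ with the following properties.

- (i) The norms of $A,Q,\Gamma,G,G^{-1},F$ and of every $\Pi_s$ are at most $L$, and $\|e^{(A-D^{1/2}F)r}\|\le Le^{-r/L}$.
- (ii) $\|\Pi_s-\bar P\|\le L/(1+s)$.
- (iii) Every optimal path satisfies $V_r\le L|x_0|^2/(1+r)$ and $\int_0^h|\pi_r|^2dr\le LV_0$.

If $\|e^{\bar Ar}\|\le c_0e^{-\lambda r}$ with $\lambda>0$, then $\|\Pi_s-\bar P\|=O(e^{-2\lambda s})$. In that case $L$ can be chosen in terms of $c_0,\lambda$ and the norms of $A,Q,\Gamma,G,G^{-1},\bar P$, independently of $d$.

*Proof.* See Appendix A.2. ∎

Below, $c$ denotes constants that depend only on $L$. Constants $c'$ may depend on the whole model and on $p$. Neither depends on $t$ or $T$.

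## 3. Interacting particle algorithm

### 3.1 Dual EnKF and its error in solving the DRE

The terminal values $Y_T^i$ are i.i.d. $\mathcal N(0,G^{-1})$, with $N\ge d+1$. The $\eta^i$ are independent Brownian motions with the covariance in Table 1. Let $\bar Y_t$ be the ensemble mean and $S^{(N)}_t:=\frac1n\sum_i(Y^i_t-\bar Y_t)(Y^i_t-\bar Y_t)^\top$. For $\delta\in[0,1]$,
$$\mathcal A_t(z):=\tfrac12S_t^{(N)}Q(z+\bar Y_t)+\tfrac{1-\delta}2(\Gamma-D)(S_t^{(N)})^{-1}(z-\bar Y_t).$$
For LEQG, Table 1 lists the coefficients that yield the mean-field covariance equation of [J24]. The values printed there differ by apparent misprints.

The system runs until $S^{(N)}$ becomes singular. Let $\tau\le\infty$ be the backward time elapsed at that moment. Define
$$D_\delta:=D+\delta(\Gamma-D),\qquad\kappa:=\inf\{k\ge1:\ \Gamma\preceq kD_\delta\}.$$
For $\delta>0$ one has $\kappa\le1/\delta$. For LQG with $\delta=0$, $\kappa$ is finite exactly when $\operatorname{range}\sigma\subset\operatorname{range}B$.

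**Theorem 1.** Let Assumption 1 hold, let $p\ge1$, and put $q:=d+2p$.

**(a)** If $n\ge c\kappa q$, then $\tau=\infty$ almost surely, and for all $0\le t\le T<\infty$,
$$\|P_t^{(N)}-P_t\|_p\le c\,\varepsilon_N,\qquad\|S_t^{(N)}-S_t\|_p\le c\,\|S_t\|^2\varepsilon_N,\qquad\varepsilon_N:=\sqrt{\frac qn}+\frac{\kappa q}n+\delta.$$

**(b)** If $(A,D_\delta)$ is controllable and $n>\kappa(q-1)$, then $\tau=\infty$ almost surely and
$$\sup_{0\le t\le T<\infty}\|P_t^{(N)}\|_p<\infty.$$

**(c)** If $\Gamma\ne0$ and $n<\kappa(q-1)$, then for every $T>0$,
$$\mathbb E\int_{(T-\tau)^+}^T\|P_t^{(N)}\|^p\,dt=\infty .$$
If moreover $n<\kappa(d+1)$, then $\mathbb P(\tau<T)>0$.

*Proof.* See Appendices B.1–B.3. ∎

**Corollary 1.** Under Assumption 1, consider either of the following designs.

- *Original:* $\delta=0$, with $k:=\kappa$ assumed finite.
- *Damped:* $\delta=\min(1,\sqrt{q/n})$, with $k:=1$.

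For $n\ge ckq$ and $0\le t\le T<\infty$,
$$\begin{aligned}\text{(Finite horizon)}\quad&\|P_t^{(N)}-P_t\|_p\le c\sqrt{kq/n},\\ \text{(Average cost)}\quad&\|P_t^{(N)}-\bar P\|_p\le c\sqrt{kq/n}+\|\Pi_{T-t}-\bar P\|.\end{aligned}\tag{5}$$
If $(A,D)$ is controllable, then (5) holds for every $n>k(q-1)$, with $c$ replaced by a constant $c'$ independent of $N$. If $(A,C)$ is observable, the same bounds hold for $S^{(N)}_t-S_t$ and $S_t^{(N)}-\bar P^{-1}$, up to a factor $c'$.

*Proof.* See Appendix B.4. ∎

With $p=2$, the damped design gives both bounds in (2) for all $N\ge d+5$ and every model admitted by [J24]. The average cost mean square error is then $O(1/N+e^{-4\lambda(T-t)})$.

**Remark 1 (Optimality).** At $t=T$, the variable $x^\top P_T^{(N)}x$ has the law of $x^\top Gx\cdot n/\chi^2_{n-d+1}$. For $x\neq0$, its $p$-th moment is finite only if $N>d+2p$. So the threshold of the damped design cannot be lowered, and (2) fails for $N\le d+4$.

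For $G=I$, the inverse Wishart variance formulas give each entry of $P^{(N)}_T$ a variance of at least $1/n$. Hence $\mathbb E\|P_T^{(N)}-P_T\|^2\ge d/n$, which matches (5).

Stabilizability cannot simply be dropped. For $A=1$ and $B=C=\sigma=0$, the error grows like $e^{2(T-t)}$.

**Remark 2 (Scope).** The borderline case $n=\kappa(q-1)$ with $\kappa>1$ is not decided. As in the theorem of [J24], time discretization is not considered. When $\bar A$ has imaginary eigenvalues, $L$ may depend on $d$.

### 3.2 Approximation of the optimal control

For LQG the learned gain is $-R^{-1}B^\top P_t^{(N)}$, and for LEQG it is divided by $|\theta|$. It therefore inherits (5). By Markov's inequality, the damped design reaches gain error $\varepsilon\le1$ at any given time, with probability at least $1-e^{-p}$, using
$$N=O\big((d+p)/\varepsilon^2\big)$$
particles. For the average cost problem, Lemma 1 gives a simulation time of $O(\log(1/\varepsilon))$ if $\bar A$ is Hurwitz, and $O(1/\varepsilon)$ otherwise.

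### 3.3 Comparison of error bounds with related works

*Table 2: Horizon-uniform $L^p$ bounds for the inverse covariance.*

| Result | Hypotheses | Particles | Error |
|---|---|---|---|
| Bishop and Del Moral (2019) | $Q\succ0$, $\Gamma=D\succ0$ | order $pd\,\mathrm{cond}(D)$ | $c'/\sqrt N$ |
| [J24], as stated ($p=2$) | controllable, $Q\succ0$ | $d+1$ (insufficient) | $c'/\sqrt N$ |
| Corollary 1, damped | stabilizable | $c(d+2p)$ | $c\sqrt{(d+2p)/N}$ |
| Corollary 1, damped | controllable | $N>d+2p$ (necessary) | $c'/\sqrt N$ |

Bishop and Del Moral (2019) is the closest earlier work, and [J24] derives (2) from its equation (2.10). That estimate needs $D\succ0$, which for LQG means a fully actuated system. It also needs $\Gamma=D$, which for LQG means $\sigma=0$. The Itô equation for the inverse, and the use of concavity to bound the covariance from above, are taken from that work.

Del Moral, Nasri and Rémillard (2026) prove time-uniform $L^p$ bounds for the covariance of the discrete-time EnKF. Cheng, Sanz-Alonso and Waniorek (2026) prove high-probability bounds, governed by an effective rank, for square-root filters with noiseless, hyperbolic and detectable dynamics. These bounds concern a covariance that stays bounded. Joshi et al. (2026) obtain errors polynomial in $d$ for a different algorithm, an ensemble smoother for discrete-time KL control.

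Several other ingredients are classical. The log-determinant argument for non-collapse and the Wishart Laplace transform come from Bru (1991) and Mayerhofer, Pfaffel and Stelzer (2011). Convergence of the Riccati flow with marginal modes is an old subject (de Souza, Gevers and Goodwin, 1986), and no novelty is claimed for Lemma 1. Damping acts as a form of covariance inflation, a standard device surveyed by Bishop and Del Moral (2023).

### 3.4 Conceptual comparison with filtering

Since (3) runs backward, the usual filtering hypotheses ask that $(-A,C)$ be detectable and $(-A,B)$ stabilizable. Assumption 1 implies neither. For example, both fail for $A=-I_2$, $B=e_1$, $C=0$, where $S_t$ grows like $e^{2(T-t)}$.

The proof therefore works with the inverse directly. Testing $P^{(N)}$ along an optimal path bounds it from above. Testing $S^{(N)}$ along the costate bounds $P^{(N)}$ from below.

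The main obstacle is an Itô term $\frac1n\operatorname{tr}(\Gamma P^{(N)})P^{(N)}$, which inflates the inverse even in directions that the control does not reach. The new step is to cancel it with the weight $\det(I+P^{(N)})^{2\kappa/n}$. This weight is sublinear in $\|P^{(N)}\|$ once $n>2\kappa d$.

## 4. Examples

The examples are LQG problems with $\delta=0$.

**Noise in the control channel.** Let $(A,B)$ be controllable, $R=I$ and $\sigma=\varsigma B$. The experiments illustrating (2) in [J24] are of this type. Here $\kappa=1+\varsigma^2$. The second bound in (2) holds if $N-1>(1+\varsigma^2)(d+3)$ and fails if $N-1<(1+\varsigma^2)(d+3)$.

**Noise outside the control channel.** Take the double integrator $A=e_1e_2^\top$, $B=e_2$, with $R=1$ and $\sigma=C=G=I_2$. The assumptions of [J24] hold, but $\kappa=\infty$. For every $N$ and $T$, the ensemble collapses with positive probability. By Theorem 1(c), (2) fails however the algorithm is continued afterwards. The damped design satisfies (2) for all $N\ge7$.

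**Controllability is needed in Theorem 1(b).** Take $A=\operatorname{diag}(0,-\mu)$ with $0<\mu\le1$, and $B=e_1$, $R=1$, $C=G=I_2$, $\sigma=0$. For each $N\ge4$ and all sufficiently small $\mu$, $\mathbb E\|P_0^{(N)}\|\to\infty$ as $T\to\infty$ (Appendix B.5). So the threshold in Theorem 1(a) must depend on the model.

## References

- A. N. Bishop and P. Del Moral. On the stability of matrix-valued Riccati diffusions. *Electron. J. Probab.* 24(84), 2019.
- A. N. Bishop and P. Del Moral. On the mathematical theory of ensemble (linear-Gaussian) Kalman–Bucy filtering. *Math. Control Signals Systems* 35, 2023.
- M.-F. Bru. Wishart processes. *J. Theoret. Probab.* 4, 1991.
- E. Carlen and P. Krée. $L^p$ estimates on iterated stochastic integrals. *Ann. Probab.* 19, 1991.
- X. Cheng, D. Sanz-Alonso and N. Waniorek. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
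- P. Del Moral, B. Nasri and B. Rémillard. Fluctuations and long-time stability of multivariate ensemble Kalman filters. arXiv:2601.17392, 2026.
- C. E. de Souza, M. Gevers and G. C. Goodwin. Riccati equations in optimal filtering of nonstabilizable systems having singular state transition matrices. *IEEE Trans. Automat. Control* 31, 1986.
- A. A. Joshi, A. Taghvaei, P. G. Mehta and S. P. Meyn. Controlled interacting particle algorithms for simulation-based reinforcement learning. *Systems Control Lett.* 170, 2022.
- [J24] A. A. Joshi, H.-S. Chang, A. Taghvaei, P. G. Mehta and S. P. Meyn. Interacting particle systems for fast linear quadratic RL. arXiv:2406.11057, 2024.
- A. A. Joshi, S. Karumanchi, N. Hovakimyan, A. Taghvaei and P. G. Mehta. Interacting particle systems for discrete-time Kullback–Leibler (KL) control. arXiv:2612.25017, 2026.
- P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford, 1995.
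- E. Mayerhofer, O. Pfaffel and R. Stelzer. On strong solutions for positive definite jump diffusions. *Stochastic Process. Appl.* 121, 2011.
- R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- T. I. Seidman. How violent are fast controls? *Math. Control Signals Systems* 1, 1988.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix A. Theory

Throughout the appendices,
$$\Omega_s:=S^{(N)}_{T-s},\qquad Z_s:=\Omega_s^{-1},\qquad m:=n/\kappa,$$
with $m=0$ if $\kappa=\infty$. When $m>0$, one has $\Gamma/n\preceq D_\delta/m$. The *variance rate* of an Itô process is the time derivative of its quadratic variation.

### A.1 Standard estimates

**(E1)** For a random symmetric $d\times d$ matrix $\Xi$ and $k\ge d$,
$$\|\Xi\|_k\le18\sup_{|x|=1}\|x^\top\Xi x\|_k.$$
Indeed, $\|\Xi\|\le2\max|x^\top\Xi x|$ over a $\frac14$-net of at most $9^d$ unit vectors (Vershynin, 2018, Ch. 4).

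**(E2)** For a continuous local martingale $\mathcal M$ starting at zero and $k\ge2$, $\|\mathcal M_s\|_k\le2\sqrt k\,\|\langle\mathcal M\rangle_s\|_{k/2}^{1/2}$ (Carlen and Krée, 1991).

**(E3)** In law, $v^\top\Omega_0v=v^\top G^{-1}v\,\chi_n^2/n$ and $x^\top Z_0x=x^\top Gx\,n/\chi^2_{n-d+1}$ (Muirhead, 1982, Sec. 3.2). For $k\ge1$, one has $\|\chi^2_\nu-\nu\|_k\le c(\sqrt{k\nu}+k)$, and $\|1/\chi_\nu^2\|_k\le1/(\nu-2k)$ if $\nu>2k$. By Hölder's inequality,
$$\|x^\top(Z_0-G)x\|_k\le c\sqrt{k/n}\;x^\top Gx\qquad(k\ge d,\ n\ge8k).$$

### A.2 Proof of Lemma 1

Stabilizability gives $F$, and the control $u=-Fx$ bounds $\Pi_s$. This proves (i).

Let $|x_0|=1$, $|x|_{\bar P}:=(x^\top\bar Px)^{1/2}$ and $e_r:=|e^{\bar Ar}x_0|_{\bar P}$. For any path put $w:=u+D^{1/2}\bar Px$, so that $\dot x=\bar Ax+D^{1/2}w$. Completing the square gives
$$J_r+|x_r|^2_{\bar P}=|x_0|_{\bar P}^2+\int_0^r|w|^2.\tag{6}$$
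The path $x_r-e^{\bar Ar}x_0$ starts at zero and has the same $w$. Applying (6) to it gives
$$\big||x_r|_{\bar P}-e_r\big|\le\|w\|_{L^2(0,r)}.\tag{7}$$

**Step 1.** For each $h$ there is a control with
$$\int_0^h|w|^2+|x_h|^2\le\frac{c'}{1+h}.\tag{8}$$
If $h\le4$ or $\bar A$ is Hurwitz, take $w=0$. Otherwise split $\bar A$ into a Hurwitz block and a block $A_0$ with imaginary spectrum. Let $B_0$ be the input matrix of the second block. The pair $(A_0,B_0)$ is controllable.

The eigenvalues of $E_r:=e^{-A_0^\top r}$ have modulus one, so Cayley–Hamilton gives $|v|^2\le4^d\sum_{j=1}^d|E_{jr}v|^2$. Integrating over $r\in[0,t/d]$ yields $\int_0^t|E_rv|^2dr\ge t|v|^2/c'$.

Let $\mathcal W_t:=\int_0^tE_r^\top B_0B_0^\top E_r\,dr$. Since $\mathcal W_1\succ0$,
$$\mathcal W_t\succeq\int_0^{t-1}E_r^\top\mathcal W_1E_r\,dr\succeq\frac{t-1}{c'}I.$$
So the second block can be steered to zero at time $h/2$ with energy at most $c'/h$. Set $w=0$ afterwards. The Hurwitz component is bounded at time $h/2$ and then decays exponentially. This proves (8).

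By (6)–(8), both $e_h^2$ and $x_0^\top(\Pi_h-\bar P)x_0$ are at most $c'/(1+h)$.

**Step 2.** Take the optimal path and put $\rho:=\|w\|_{L^2(0,h)}$. Choose $a\in(0,1)$ with $G\succeq a\bar P$. By (6) and (7),
$$x_0^\top(\Pi_h-\bar P)x_0=\rho^2+x_h^\top(G-\bar P)x_h\ge\rho^2-(1-a)(e_h+\rho)^2\ge\tfrac a2\rho^2-\tfrac2ae_h^2.\tag{9}$$
With Step 1, this gives (ii) and $\rho^2\le c'/(1+h)$. Using (6) and (7) again,
$$V_r=V_0-J_r\le x_0^\top(\Pi_h-\bar P)x_0+(e_r+\rho)^2\le\frac{c'}{1+r}.$$

**Step 3.** By (4), $-\dot\pi=(A-D^{1/2}F)^\top\pi-F^\top u+Qx$, with $\pi_h=Gx_h$. Variation of constants and Young's convolution inequality give
$$\|\pi\|_{L^2}\le c'\big(|Gx_h|+\|u\|_{L^2}+\|Qx\|_{L^2}\big)\le c'\sqrt{V_0}.$$
This completes (iii).

If $\bar A$ is Hurwitz, the control $w=0$ and (9) give the exponential bound. With $F=D^{1/2}\bar P$, all the constants above then depend only on the listed quantities. ∎

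### A.3 Equations for the ensemble covariance

In the time $s=T-t$, the particles have drift $-AY^i-\mathcal A(Y^i)$. They are driven by independent Brownian motions $\beta^i$ with covariance $\Gamma$. Let $\tilde Y^i:=Y^i-\bar Y$. For $s<\tau$, Itô's formula gives
$$d\Omega=(-A\Omega-\Omega A^\top-\Omega Q\Omega+D_\delta)\,ds+dM,\qquad dM=\frac1n\sum_i\big(\tilde Y^i\,d\beta^{i\top}+d\beta^i\,\tilde Y^{i\top}\big).\tag{10}$$
For symmetric matrices $E,E'$,
$$d\langle\operatorname{tr}EM,\operatorname{tr}E'M\rangle=\tfrac4n\operatorname{tr}(E\Gamma E'\Omega)\,ds,\tag{11}$$
$$dM\,E\,dM=\tfrac1n\big[\Omega E\Gamma+\Gamma E\Omega+\operatorname{tr}(E\Gamma)\Omega+\operatorname{tr}(E\Omega)\Gamma\big]ds.$$
Hence $Z$ and $\ell:=\log\det\Omega$ satisfy
$$dZ=\Big[A^\top Z+ZA+Q-ZD_\delta Z+\tfrac{d+2}nZ\Gamma Z+\tfrac1n\operatorname{tr}(\Gamma Z)Z\Big]ds-Z\,dM\,Z,\tag{12}$$
$$d\ell=\Big[-2\operatorname{tr}A-\operatorname{tr}(Q\Omega)+\operatorname{tr}(D_\delta Z)-\tfrac{d+1}n\operatorname{tr}(\Gamma Z)\Big]ds+\operatorname{tr}(Z\,dM).\tag{13}$$

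The drift and variance rate of $\operatorname{tr}\Omega$ are at most $c'(1+\operatorname{tr}\Omega)$. So $\Omega$ does not explode, and it has moments of all orders on bounded intervals. Given $\Omega$, the ensemble mean solves a linear equation. The coefficients of (3) are locally Lipschitz where $\Omega\succ0$, so there is a unique solution up to $\tau$.

If $m\ge d+1$, then $\tau=\infty$. Indeed, on $[0,\tau\wedge T)$ the drift in (13) is pathwise bounded below and $\ell$ is bounded above. The local martingale part is therefore bounded above, so it converges. Thus $\ell$ is also bounded below.

## Appendix B. Error analysis

Fix a time $\bar s$. A path of horizon $h\le\bar s$ is paired with the ensemble through $r=\bar s-s$, for $s\in[\bar s-h,\bar s]$.

### B.1 Obtaining the bounds in Theorem 1(a)

**Lemma 2.** Let $m\ge d+1$ and $k\ge\max(d,2)$. Then $\Omega_{\bar s}\preceq(1+\xi)\Pi_{\bar s}^{-1}$ for a random variable $\xi\ge0$ with
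$$\|\xi\|_k\le c\big(\sqrt{k/n}+k/n+\delta\big).$$

*Proof.* Take the optimal path of horizon $h=\bar s$, and let $\omega_s:=\pi_r^\top\Omega_s\pi_r$. By (4) and (10), the drift of $\omega$ is
$$2x^\top Q\Omega\pi-\pi^\top\Omega Q\Omega\pi+\pi^\top D_\delta\pi\le x^\top Qx+|u|^2+\delta\,\pi^\top\Gamma\pi.$$
Lemma 1(iii) then gives
$$0\le\omega_s\le(1+\delta L^2)V_0+(\omega_0-V_h)+\mathcal M_s,\qquad d\langle\mathcal M\rangle_s=\tfrac4n(\pi_r^\top\Gamma\pi_r)\,\omega_s\,ds.\tag{14}$$

Normalize $V_0=1$ and put $\Theta:=\sup_{s\le\bar s}\|\omega_s\|_k<\infty$. By (E3), $\|\omega_0-V_h\|_k\le c(\sqrt{k/n}+k/n)$. By (E2) and Lemma 1(iii), $\|\mathcal M_s\|_k\le c\sqrt{k\Theta/n}$. So (14) implies $\Theta\le c(1+k/n)$, and therefore $\|\mathcal M_{\bar s}\|_k\le c(\sqrt{k/n}+k/n)$.

The variable $\omega_0-V_h+\mathcal M_{\bar s}$ is a quadratic form in $\Pi_{\bar s}^{1/2}x_0$. Apply (E1) to its matrix, and use $\omega_{\bar s}=x_0^\top\Pi_{\bar s}\Omega_{\bar s}\Pi_{\bar s}x_0$ in (14). ∎

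For an arbitrary path, put $z:=Z_sx_r$ and $y_s:=x_r^\top Z_sx_r$. By (11) and (12),
$$dy=\Big[x^\top Qx-2u^\top D^{1/2}z-z^\top D_\delta z+\tfrac{d+2}nz^\top\Gamma z+\tfrac1n\operatorname{tr}(\Gamma Z)\,y\Big]ds-z^\top dM\,z,\tag{15}$$
with variance rate $\frac4n(z^\top\Gamma z)\,y$.

**Lemma 3.** Let $k\ge\max(d,2)$ and $m\ge ck$. Then $\sup_s\|Z_s\|_k\le c$. Moreover, $\|y_s\|_k\le cV_r$ along every optimal path of horizon $h\le\min(\bar s,m/d)$.

*Proof.* Assume $m\ge16k$ and $m\ge12L^2d$.

**Step 1: the weight.** Let $\Psi:=(I+\Omega)^{-1}$. Then $\Omega\Psi\Omega=\Omega-\Omega\Psi$, and both $\Psi$ and $\Omega\Psi$ have norm at most one. Since $\log\det$ is concave, (10) gives
$$\text{drift of }\log\det(I+\Omega)\le4Ld-\operatorname{tr}(Q\Omega).\tag{16}$$
Put $\psi:=\log\det(I+Z)=\log\det(I+\Omega)-\ell$. On subtracting (13), the terms $\operatorname{tr}(Q\Omega)$ cancel:
$$\text{drift of }\psi\le6Ld-\Big(1-\frac{d+1}m\Big)\operatorname{tr}(D_\delta Z).$$
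The martingale part of $\psi$ is $-\operatorname{tr}(Z\Psi\,dM)$. Since $Z\Psi\,\Omega\,Z\Psi\preceq Z$, its variance rate is at most $\frac4m\operatorname{tr}(D_\delta Z)$. Also
$$1\le e^{2\psi/m}\le(1+\|Z\|)^{1/2}.\tag{17}$$

**Step 2: a weighted inequality.** Let $\Lambda:=ye^{2\psi/m}$ and $g:=z^\top D_\delta z$. The first three drift terms in (15) sum to at most $2\dot J_r-g/2$. Apply Itô's formula to $\Lambda^k$, and bound the cross variation by Cauchy–Schwarz. The drift is at most $k\Lambda^{k-1}e^{2\psi/m}$ times
$$2\dot J_r+\frac{12Ld}m\,y-\Big(\frac12-\frac{d+2+4k}m\Big)g-\frac1m\Big(1-\frac{2(d+1)}m-\frac{16k}{m^2}\Big)\operatorname{tr}(D_\delta Z)\,y.$$
Both parentheses are positive. With $\gamma:=12Ld/m\le1/L$, it follows that
$$\text{drift of }\Lambda^k\le k\gamma\Lambda^k+2k\dot J_r\,e^{2\psi/m}\Lambda^{k-1}.$$

Let $\tau_j$ be the first time that $\|\Omega\|+\|Z\|\ge j$, and write $[\Xi_s]:=\|\Xi_s\mathbf 1_{\{s<\tau_j\}}\|_k$. Put $f(s):=(e^{\gamma r}[\Lambda_s])^k$. Stopping at $\tau_j$ and using Hölder's inequality gives
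$$f(s_1)\le f(\bar s-h)+2k\int_{\bar s-h}^{s_1}e^{\gamma r}\dot J_r\,[e^{2\psi_s/m}]\,f(s)^{1-1/k}ds.$$
Comparison with the corresponding differential equation yields
$$[\Lambda_{\bar s}]\le e^{\gamma h}[\Lambda_{\bar s-h}]+2\int_0^he^{\gamma r}\dot J_r\,[e^{2\psi_{\bar s-r}/m}]\,dr.\tag{18}$$

**Step 3: closing the estimate.** Use (18) with $h=\bar s$, $|x_0|=1$ and $u=-Fx$. Then $|x_r|^2+\dot J_r\le ce^{-2r/L}$. By (E1) and (E3), $\|Z_0\|_{2k}\le c$, so $[\Lambda_0]\le c|x_h|^2$.

Let $\Theta:=\sup_s[1+\|Z_s\|]$, which is at most $1+j$. By (17) and (18),
$$[x_0^\top Z_{\bar s}x_0]\le c(1+\Theta^{1/2}).$$
Now (E1) gives $\Theta\le c(1+\Theta^{1/2})$, so $\Theta\le c$. Letting $j\to\infty$ proves the first claim.

For the second claim, apply (18) to the part of the optimal path on $[r,h]$. Here $\gamma h\le12L$. By (17) and the first claim with exponent $2k$,
$$\|y_s\|_k\le c\big(|x_h|^2+J_h-J_r\big)\le cV_r.\qquad∎$$

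**Proof of Theorem 1(a).** Take $c$ large enough that Lemma 3 applies with $k=2q$. In particular $\tau=\infty$. Put
$$h_*:=\min\big(m/q,\sqrt{n/q}\big),\qquad h:=\min(\bar s,h_*),$$
and take the optimal path of horizon $h$. The first three drift terms in (15) sum to at most $\dot J_r$. Therefore
$$x_0^\top(Z_{\bar s}-\Pi_{\bar s})x_0\le I_0+I_1+I_2,$$
where
$$I_0:=x_0^\top(\Pi_h-\Pi_{\bar s})x_0+x_h^\top(Z_{\bar s-h}-G)x_h,$$
$$I_1:=\frac1n\int_{\bar s-h}^{\bar s}\big[(d+2)z^\top\Gamma z+\operatorname{tr}(\Gamma Z)y\big]ds,\qquad I_2:=-\int_{\bar s-h}^{\bar s}z^\top dM\,z.$$
Each term is a quadratic form in $x_0$. Let $|x_0|=1$.

If $h=\bar s$, then (E3) gives $\|I_0\|_q\le c\sqrt{q/n}$. Otherwise $h=h_*$. Then Lemmas 1 and 3, together with $|x_h|^2\le LV_h$, give $\|I_0\|_q\le c/h_*\le c\varepsilon_N$.

Since $z^\top\Gamma z\le L\|Z\|y$, Lemma 3 gives
$$\|I_1\|_q\le\frac{cd}n\int\|Z_s\|_{2q}\|y_s\|_{2q}\,ds\le\frac{cdh}n\le c\sqrt{q/n}.$$
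Similarly, by Lemma 1(iii),
$$\|\langle I_2\rangle\|_{q/2}\le\frac cn\int\|Z_s\|_q\|y_s\|_{2q}^2\,ds\le\frac cn\int_0^h\frac{dr}{(1+r)^2}\le\frac cn.$$
So $\|I_2\|_q\le c\sqrt{q/n}$ by (E2).

By (E1), $Z_{\bar s}-\Pi_{\bar s}\preceq\Xi$ for a symmetric matrix with $\|\Xi\|_q\le c\varepsilon_N$. By Lemma 2, $Z_{\bar s}-\Pi_{\bar s}\succeq-L\xi I$ with $\|\xi\|_q\le c\varepsilon_N$. Hence $\|Z_{\bar s}-\Pi_{\bar s}\|_q\le c\varepsilon_N$.

Finally, $\Omega-\Pi^{-1}=\Omega(\Pi-Z)\Pi^{-1}$ and $\|\Omega\|\le(1+\xi)\|\Pi^{-1}\|$. Since $q\ge2p$, Hölder's inequality gives the bound for $S^{(N)}$. ∎

### B.2 Obtaining the bound in Theorem 1(b)

In this subsection and the next, $c'$ may also depend on $N$ and $\delta$. The hypothesis says that
$$\nu:=\frac{m-d+1}2>p.$$
In particular $m>d+1$, so $\tau=\infty$.

**Step 1: the observed part is bounded.** Let $O$ be the orthogonal projection whose kernel is the unobservable subspace of $(A,C)$. For $s\ge1$, one has $x_0^\top\Pi_sx_0\ge\min_uJ_1$, and this quadratic form has kernel $\ker O$. For $s\le1$, $\Pi_s$ is continuous and positive definite. Thus
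$$\Pi_s\succeq O/c'\quad\text{for all }s,\qquad\text{and hence}\qquad O\Pi_s^{-1}O\preceq c'I.\tag{19}$$

By Lemma 2, every moment of $\operatorname{tr}(O\Omega_s)$ is bounded uniformly in $s$. Since $OA=OAO$, its drift and variance rate are at most $c'(1+\operatorname{tr}(O\Omega))$. Also $Q\preceq LO$. The Burkholder–Davis–Gundy and Gronwall inequalities now show that every moment of
$$H:=\sup_{(\bar s-1)^+\le s\le\bar s}\operatorname{tr}(Q\Omega_s)$$
is bounded uniformly in $\bar s$.

**Step 2: a Laplace transform bound.** Fix $b\ge1$, and let $s_0:=(\bar s-1/b)^+$. For $v\in\mathbb R^d$ and $s\in[s_0,\bar s]$, put
$$v_s:=e^{-(\bar s-s)(A^\top+bI/2)}v,\quad\omega_s:=v_s^\top\Omega_sv_s,\quad g_s:=v_s^\top D_\delta v_s,\quad a_s:=1+\frac2m\int_s^{\bar s}g.$$
Since $\Omega Q\Omega\preceq\operatorname{tr}(Q\Omega)\Omega$, the drift of $\omega$ is at least $g$ while $\operatorname{tr}(Q\Omega)\le b$. Its variance rate is at most $4g\omega/m$.

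By Itô's formula, $a_s^{-m/2}e^{-\omega_s/a_s}$ is a supermartingale until $\operatorname{tr}(Q\Omega)$ exceeds $b$. Consequently
$$\mathbb E\big[e^{-v^\top\Omega_{\bar s}v}\mathbf 1_{\{H\le b\}}\,\big|\,\mathcal F_{s_0}\big]\le a_{s_0}^{-m/2}e^{-\omega_{s_0}/a_{s_0}}.\tag{20}$$
Write $v_{s_0}=\Phi v$. Both $\|\Phi\|$ and $\|\Phi^{-1}\|$ are at most $c'$, uniformly in $b$ and $\bar s$.

**Step 3: integration over $v$.** Let $0<\epsilon\le1$. On the event $\{\|Z_{\bar s}\|\ge1/\epsilon\}$, a Gaussian vector with covariance $Z_{\bar s}/2$ has squared length at least $1/\epsilon$ with probability bounded below. Also $\det\Omega=\det(I+\Omega)/\det(I+Z)$. So on this event
$$\int_{|v|^2\ge1/\epsilon}e^{-v^\top\Omega_{\bar s}v}dv\ge\frac{(\det\Omega_{\bar s})^{-1/2}}{c'}\ge\frac{\epsilon^{-1/2}\det(I+\Omega_{\bar s})^{-1/2}}{c'}.\tag{21}$$

Suppose first that $\bar s\ge1/b$. The Gramian of a controllable pair over a time $h\le1$ is at least $h^{2d-1}I/c'$ (Seidman, 1988). Hence, for $|v|\ge1$,
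$$b^{-2d}|v|^2/c'\le a_{s_0}\le c'|v|^2.$$
For any $E\succeq0$,
$$\int_{|\vartheta|=1}e^{-\vartheta^\top E\vartheta}d\vartheta\le c'\int_{|v|\le1}e^{-v^\top(I+E)v}dv\le c'\det(I+E)^{-1/2}.$$
Use this with $E=\Phi^\top\Omega_{s_0}\Phi/c'$. In polar coordinates, the integral of the right side of (20) over $|v|^2\ge1/\epsilon$ is then at most
$$c'b^{dm}\epsilon^{(m-d)/2}\det(I+\Omega_{s_0})^{-1/2}.$$
Put $\mathcal R:=\det(I+\Omega_{\bar s})/\det(I+\Omega_{s_0})$. Combining the last bound with (21) gives
$$\mathbb E\big[\mathcal R^{-1/2};\ \|Z_{\bar s}\|\ge1/\epsilon,\ H\le b\big]\le c'b^{dm}\epsilon^\nu.\tag{22}$$

Suppose instead that $\bar s<1/b$, so $s_0=0$. By (E3) and $n\ge m$, the expectation of the right side of (20) is
$$a_0^{-m/2}\Big(1+\frac{2v_0^\top G^{-1}v_0}{na_0}\Big)^{-n/2}\le\Big(a_0+\frac2nv_0^\top G^{-1}v_0\Big)^{-m/2}\le c'|v|^{-m}.$$
So (22) holds in this case with $\mathcal R:=\det(I+\Omega_{\bar s})$.

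**Step 4: the tail.** By (16) and (11), $\log\det(I+\Omega)$ has drift bounded above and bounded variance rate. So every positive moment of $\mathcal R$ is bounded uniformly in $b$ and $\bar s$. For every $j$,
$$\mathbb P(\|Z_{\bar s}\|\ge1/\epsilon)\le c'b^{dm+1}\epsilon^\nu+\mathbb P(H>b)+\mathbb P(\mathcal R>b^2)\le c'b^{dm+1}\epsilon^\nu+c'_jb^{-j}.$$
Pick $\nu'\in(p,\nu)$, set $b=\epsilon^{-(\nu-\nu')/(dm+1)}$, and take $j$ large. The tail is then at most $c'\epsilon^{\nu'}$, uniformly in $\bar s$. This proves (b). ∎

### B.3 Obtaining the divergence in Theorem 1(c)

By the definition of $\kappa$, there is a unit vector $v$ with $v^\top\Gamma v>0$ and $v^\top D_\delta v=v^\top\Gamma v/\kappa$. Put
$$\Omega_*:=I-vv^\top,\qquad a:=\frac{m-d-1}2<p-1,\qquad\zeta:=\frac2n\operatorname{tr}(\Gamma Z).$$
As $\Omega\to\Omega_*$ through positive definite matrices, $(\det\Omega)Z\to vv^\top$. So $\zeta\det\Omega$ tends to a positive constant. By (13), $\ell$ has drift $(a+o(1))\zeta$ and variance rate $2\zeta$.

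**A barrier.** Set $\alpha=0$ if $a<0$. Otherwise choose $\alpha\in(a,p-1)$. Choose $0<\gamma<\min(1,2\alpha-a)$, and define
$$\phi_s:=\rho-s-\|\Omega_s-\Omega_*\|_F^2-e^{\gamma\ell_s}.$$
By (11), the cross-variation rate of $\ell$ with $\|\Omega-\Omega_*\|_F^2$ is bounded near $\Omega_*$. So the drift of $e^{-\alpha\ell}\phi$ equals
$$e^{-\alpha\ell}\Big[\alpha\big(\alpha-a+o(1)\big)\zeta\phi+\gamma\big(2\alpha-a-\gamma+o(1)\big)\zeta e^{\gamma\ell}+O(1)\Big].$$
Since $\gamma<1$, $\zeta e^{\gamma\ell}\to\infty$. Fix $\rho\in(0,\min(1/4,T/2))$ small enough that this drift is nonnegative on $\{\phi>0\}$.

Let $\tau_\epsilon$ be the first time that $\det\Omega\le\epsilon$, and let $\tau'$ be the first time that $\phi\le0$. Then $\tau_\epsilon\wedge\tau'\le\rho$. Define
$$\mathcal E_\epsilon:=\{\phi_0>0,\ \det\Omega_0>\epsilon,\ \tau_\epsilon<\tau'\}.$$
Optional stopping of the bounded submartingale gives
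$$\rho\,\epsilon^{-\alpha}\,\mathbb P(\mathcal E_\epsilon)\ge\mathbb E\big[e^{-\alpha\ell_0}\phi_0;\ \phi_0>0,\ \det\Omega_0>\epsilon\big].$$
The Wishart matrix $\Omega_0$ has a positive density on the positive definite cone. Hence $\mathbb P(\mathcal E_\epsilon)\ge\epsilon^\alpha/c'$ for all small $\epsilon$.

**Case $a<0$.** This is the case $n<\kappa(d+1)$. Letting $\epsilon\to0$ gives $\mathbb P(\tau\le\rho)>0$. On that event $\int_0^\tau\|Z_s\|ds=\infty$, because otherwise (13) would give $\ell$ a finite limit at $\tau$. Both claims follow.

**Case $a\ge0$.** Now $\tau=\infty$. On $\mathcal E_\epsilon$, the least eigenvalue of $\Omega_{\tau_\epsilon}$ is at most $2^d\epsilon$, since the others exceed $1/2$. Let $w$ be a corresponding unit eigenvector, and put $w_r:=e^{A^\top r}w$.

By (10), the drift of $w_r^\top\Omega_{\tau_\epsilon+r}w_r$ is at most $c'$ for $r\le1$. Thus on $\mathcal E_\epsilon$, for $r\le\epsilon$,
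$$\mathbb E\big[\lambda_{\min}(\Omega_{\tau_\epsilon+r})\,\big|\,\mathcal F_{\tau_\epsilon}\big]\le c'\epsilon.$$
Jensen's inequality gives
$$\mathbb E\int_0^T\|Z_s\|^pds\ge\epsilon^{\alpha+1-p}/c'.$$
The right side diverges as $\epsilon\to0$. ∎

### B.4 Obtaining the bounds in Corollary 1

For the original design, $n\ge\kappa q$ implies $\varepsilon_N\le2\sqrt{\kappa q/n}$.

For the damped design with $n\ge q$, one has $\kappa\le\sqrt{n/q}$. So $n\ge c^2q$ implies both $n\ge c\kappa q$ and $\varepsilon_N\le3\sqrt{q/n}$. In both designs, (5) follows from Theorem 1(a) and the triangle inequality.

Only finitely many values $n>k(q-1)$ remain, and each has $m>q-1$. For the damped design this follows from $m\ge\min(n,\sqrt{nq})$. Since $D_\delta\succeq D$, Theorem 1(b) covers these values when $(A,D)$ is controllable.

If $(A,C)$ is observable, then (19) holds with $O=I$. So $S_t$ is uniformly bounded, $\bar P\succ0$, and $\|S_t-\bar P^{-1}\|\le c'\|P_t-\bar P\|$. The bounds for $S^{(N)}$ follow from Theorem 1(a), with Lemma 2 covering the remaining values of $n$. ∎

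### B.5 The uncontrollable example

Here $\Gamma=D=e_1e_1^\top$ and $m=n\ge3$, so $\tau=\infty$. The process $w:=\operatorname{tr}\Omega$ has drift at most $1+2w-w^2/2$ and variance rate at most $4w$. Itô's formula for $w^3$ gives $\sup_s\mathbb Ew_s^3\le c_1$ for an absolute constant $c_1$.

Let $y:=\Omega_{12}^2/\Omega_{22}\in[0,w]$. By (10),
$$\frac d{ds}\log\Omega_{22}\le2\mu-y,\qquad\text{drift of }y\ge\frac1n-2yw.$$
Since $\mathbb Ey$ is bounded, the time average of $\mathbb E[yw]$ has lower limit at least $1/(2n)$. By Cauchy–Schwarz and $yw^2\le w^3$, the time average of $\mathbb Ey$ has lower limit at least $1/(4c_1n^2)$.

For $\mu<1/(8c_1n^2)$, it follows that $\mathbb E\log\Omega_{22}\to-\infty$. Therefore $\mathbb E\|Z_s\|\ge\exp(-\mathbb E\log\Omega_{22})\to\infty$. ∎
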